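# How many projections does a discretized distributionally robust optimization problem need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributionally robust optimization (DRO) problem with $N$ scenarios can be lifted to a bilinear saddle-point problem. The primal–dual hybrid gradient (PDHG) method solves it to accuracy $\epsilon$ with $O(\sqrt N/\epsilon)$ Euclidean projections onto the lifted decision set and the ambiguity set. We determine, up to constant factors, how many projections a deterministic method needs in the worst case. Both sets are known only through projections, other computation is free, the decision variable is suitably scaled, and $1/N\le\epsilon<1/2$. For losses bounded by one, the answer is $N^{1/3}\epsilon^{-2/3}$. If the losses are also 1-Lipschitz in the uncertain parameter and the scenarios form a regular grid of $[0,1]^d$ with $d$ fixed, it is $\min\{(N/\epsilon^2)^{d/(3d+2)},\epsilon^{-d}\}$. The lower bounds use moment sets with an unrestricted number of constraints. For bounded losses and fixed $\epsilon<1/8$, randomization saves at most a factor $O((\log N)^{4/3})$.

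*Keywords:* Distributionally robust optimization; Discretization; Primal–dual hybrid gradient; Projection oracle; Lower bounds

## 1. Introduction

Distributionally robust optimization (DRO) selects a decision that performs well under every distribution in an ambiguity set. It takes the form

$$\min_{x\in X}\max_{P\in\mathcal P}\ \mathbb E_P[f(x,\xi)],\tag{1.1}$$

where $X\subset\mathbb R^n$ is compact and convex, $f$ is continuous and convex in $x$, and $\mathcal P$ is a convex set of distributions on a compact set $\Xi\subset\mathbb R^d$. One line of work dualizes the inner problem, see, e.g., Delage and Ye [4]. Another restricts the distributions to $N$ scenarios and treats the result as a saddle-point problem, see Pflug and Wozabal [20].

Within the second line, Liu, Yuan, Zeng and Zhang [12] move the losses into the constraints and apply the primal–dual hybrid gradient (PDHG) method [3]. Their scheme touches the data only through two Euclidean projections per iteration, each of which is a convex program. With balanced step sizes and averaging it takes $O(\sqrt N/\epsilon)$ iterations. For structured losses, Zhang, Ahmed and Lan [25] obtain cheaper iterations, of which they need $O(\sqrt N/\epsilon)$ with Euclidean projections onto the ambiguity set and $O(\sqrt{\log N}/\epsilon)$ with entropic ones. The method of Lan and Zhang [11] also uses a number of projections proportional to $1/\epsilon$ in the convex case.

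In this paper we ask how many of the projections in [12] are really needed, and how this number responds to refining the grid. For losses bounded by one and $1/N\le\epsilon<1/2$, the deterministic answer in the model of Section 2 is $(\sqrt N/\epsilon)^{2/3}$. This improves the Euclidean bounds above in both $N$ and $\epsilon$. On a regular grid, the Lipschitz condition that [12] uses to control the discretization error lowers the exponent again. The count then grows like $N^{d/(3d+2)}$ until the mesh width reaches $\epsilon^3$, and stops growing there. We also prove that, for bounded losses, polynomial growth in $N$ persists for randomized methods. To our knowledge these bounds are new. They count projections, and we claim no improvement in running time.

The closest results concern other oracles. The exponent $2/3$ is optimal, up to logarithms, for matrix games with known strategy sets and an unknown matrix, by Kornowski and Shamir [10] and Karmarkar et al. [9]. Here the matrix is known and the sets are not. Recent work [2,13,15] shows that an $\ell_1$ bound on the feasible set speeds up optimization with Euclidean first-order information, with rates optimal up to logarithms. Our upper bounds exploit the same geometric effect. The ingredients that we borrow are credited where they are used.

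We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{dist}$ for the associated distance and $\Pi_C$ for the projection onto $C$. The probability simplex on a finite set $A$ is $\Delta_A$, and $\Delta_N:=\Delta_{\{1,\dots,N\}}$. The indicator vector of $A$ is $\mathbf 1_A$, the coordinate vectors are $e_i$, and $a_+:=\max\{a,0\}$. The proofs are collected in the Appendix.

## 2. Description of the algorithm

This section fixes the model, shows that tuning constant step sizes does not improve PDHG, and presents the method used for all our upper bounds.

### 2.1. The lifted problem and its projection complexity

Let $\xi_1,\dots,\xi_N$ be the scenarios, let $F(x):=(f(x,\xi_i))_{i\le N}$, and let $\mathcal P_N\subset\Delta_N$ be the discretized ambiguity set. We assume throughout that $|f|\le1$. The lifted problem of [12] is

$$\min_{s=(x,t)\in S}\ \max_{w\in W}\ \langle t,p\rangle,\qquad S:=\{(x,t):x\in X,\ F(x)\le t\}.\tag{2.1}$$

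For a *moment set*, $w=p$ and

$$W=\mathcal P_N=\{p\in\Delta_N:\langle p,\Psi_j\rangle\le0\text{ for finitely many given vectors }\Psi_j\}.$$

Every polytope in $\Delta_N$ has this form. For a Wasserstein ball, $w=(p,\pi)$ also contains a transport plan. Our upper bounds cover both cases. They use only that $W$ is nonempty, compact and convex, that its $p$-components form $\mathcal P_N$, and that $\|w\|_1\le2$ on $W$.

The set $S$ in [12] carries the additional bound $t\le\mathbf 1$. This does not change the oracle. With or without the bound, the $x$-component of the projection of $(\hat x,\hat t)$ minimizes $\|x-\hat x\|^2+\|(F(x)-\hat t)_+\|^2$ over $X$. The two $t$-components are obtained from each other by a componentwise minimum with $\mathbf 1$ or maximum with $\hat t$.

Let $D>0$ be a known bound for $\|x\|$ on $X$. Since $x$ does not appear in the objective of (2.1), its unit is a free parameter of the lifting. From Section 3 on, we choose it so that $D=\epsilon/2$. The lower bounds do not depend on this choice.

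Put $\vartheta(x):=\max_{p\in\mathcal P_N}\langle F(x),p\rangle$. The *error* of $\bar x\in X$ is $\vartheta(\bar x)-\min_X\vartheta$. A pair $(\bar x,\bar p)\in X\times\mathcal P_N$ is an *$\epsilon$-solution* if

$$\vartheta(\bar x)-\min_{x\in X}\langle F(x),\bar p\rangle\le\epsilon.$$

In that case $\bar x$ has error at most $\epsilon$.

A method knows the dimensions, the scenarios, $\epsilon$ and the class of instances. It may evaluate $\Pi_S$ and $\Pi_W$ exactly at arbitrary, adaptively chosen points, and all other computation is free. The *projection complexity* of a class is the least number of evaluations with which some deterministic method finds an $\epsilon$-solution of every instance.

### 2.2. PDHG steps from barycentres

Let $E$ be the matrix with $\langle Es,w\rangle=\langle t,p\rangle$, so that $\|E\|=1$. A PDHG step from a point $c=(c^s,c^w)$ produces

$$s=\Pi_S(c^s-\tau E^Tc^w),\qquad w=\Pi_W\big(c^w+\sigma E(2s-c^s)\big).\tag{2.2}$$

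Ordinary PDHG starts each step at the output of the previous one. Its $O(\sqrt N/\epsilon)$ guarantee is sharp.

**Proposition 2.1.** *Let $N$ be even, $0<\epsilon\le1/8$ and $\sigma\tau\le1$. There are an instance with a moment set and a feasible starting point such that no convex combination of the first $\lfloor\sqrt N/(6\epsilon)\rfloor$ iterates of ordinary PDHG gives an $\epsilon$-solution.*

We keep the step (2.2) and change its starting point. He and Yuan [6] interpret (2.2) as a proximal step in the metric

$$M:=\begin{pmatrix}\tau^{-1}I&-E^T\\-E&\sigma^{-1}I\end{pmatrix}.$$

A proximal step yields a cutting plane, as in Solodov and Svaiter [22] and Soleymani et al. [21]. We use the cuts to reweight a log-concave density and start the next step at its barycentre, in the spirit of [1,5]. The stopping test is an accuracy certificate in the sense of [17].

Let $\mathcal T\subset\mathbb R^N$ be a known compact convex set containing $F(X)$, and put $\delta:=\epsilon/2$. Let $\nu$ be a compactly supported log-concave probability measure on $\mathbb R^N$, possibly degenerate, such that for some $H,R\ge0$,

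$$\nu\big\{a:\operatorname{dist}(a,\ t+[0,\delta]^N)\le R\big\}\ge e^{-H}\qquad\text{for all }t\in\mathcal T.\tag{2.3}$$

Define

$$\kappa:=\Big(\frac{D^2+R^2}{\delta^2}\Big)^{1/3},\qquad \tau:=\frac{\delta\kappa^2}{2},\qquad\sigma:=\frac1{\delta\kappa^2},$$

so that $\sigma\tau=1/2$, and let

$$Z:=\{\|x\|\le D\}\times\mathcal T\times\{\|w\|_1\le2\},\qquad V(s,w):=\frac{\|s\|^2}{\tau\delta}+\frac{2\|w\|_1}{\sqrt{\sigma\delta}}.$$

Finally, let $\rho_0$ be the density of $(0,a,0)+\zeta$. Here $a\sim\nu$ occupies the $t$-coordinates, and $\zeta$ is independent of $a$ with density proportional to $e^{-V}$.

**Algorithm 2.1** (Barycentric PDHG). For $k=1,2,\dots$:

1. Let $c_k$ be the barycentre of the density proportional to $\rho_{k-1}$. Compute $z_k=(s_k,w_k)$ from $c_k$ by (2.2).
2. Put $g_k:=M(c_k-z_k)$, $r_k:=\langle g_k,c_k-z_k\rangle$ and $\ell_k(z):=\langle g_k,z_k-z\rangle$.
3. If some $\lambda\in\Delta_k$ satisfies $\max_{z\in Z}\sum_j\lambda_j\ell_j(z)\le\epsilon$, return the $(x,p)$-components of $\sum_j\lambda_jz_j$.
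4. Otherwise put $\rho_k:=\rho_{k-1}e^{-\phi_k}$, where
$$\phi_k(z):=\Big(\frac{(\delta-\ell_k(z))_+}{\delta+r_k}\Big)^2.$$

Each iteration uses one projection onto $S$ and one onto $W$.

**Theorem 2.1.** *Suppose that (2.3) holds. Then Algorithm 2.1 returns an $\epsilon$-solution after at most $8H+48\kappa+1$ iterations.*

## 3. DRO with bounded losses

In this section nothing is assumed about the dependence of $f$ on $\xi$ beyond $|f|\le1$. Theorem 2.1 then applies with $\nu$ concentrated at the origin.

For the converse we adapt the resisting oracle of Nemirovski and Yudin [18]. The difficulty is that one projection may reveal many vertices of $W$ at once. We prevent this by adding to the vertices a component that makes their increments orthogonal. A related chain of vertices is used for linear minimization oracles by Weibel et al. [23].

**Proposition 3.1.** *Let $T,b\ge1$ be integers and $\eta>0$. Suppose that $\{1,\dots,N\}$ contains disjoint sets $U,B_1^\pm,\dots,B_T^\pm$ with $|U|=3T$ and $|B_j^\pm|=b$. Suppose that, up to the scaling of $x$, we have $X=[-1,1]^T$ and*

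$$f(x,\xi_i)=\pm\eta x_j\quad(i\in B_j^\pm),\qquad f(x,\xi_i)=0\quad(i\in U).$$

*Then for every deterministic method that knows $X$ and $f$ and evaluates $\Pi_W$ fewer than $T$ times, there is a moment set on which its output has error at least*

$$\eta\,\min\Big\{\frac12,\ \frac{\sqrt b}{24T}\Big\}.$$

The two bounds match.

**Theorem 3.1.** *Let $1/N\le\epsilon<1/2$, $|f|\le1$ and $D=\epsilon/2$.*

*(a) Algorithm 2.1, with suitable $\mathcal T$ and $\nu$, finds an $\epsilon$-solution in at most $48(1+4N/\epsilon^2)^{1/3}+1$ iterations.*

*(b) A deterministic method that guarantees error at most $\epsilon$ for all such losses and all moment sets needs at least $\lfloor (N/\epsilon^2)^{1/3}/14\rfloor$ evaluations of $\Pi_W$, even if it is given $X$ and $f$.*

*Hence the projection complexity of this class is $\Theta(N^{1/3}\epsilon^{-2/3})$.*

## 4. DRO with Lipschitz losses

The discretization estimates in [12, Theorems 3.2 and 4.1] require the loss to be Lipschitz in $\xi$. We now determine what this hypothesis is worth to an algorithm. Let $\Xi=[0,1]^d$ and assume

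$$|f(x,\xi)|\le1,\qquad |f(x,\xi)-f(x,\xi')|\le\|\xi-\xi'\|_\infty\qquad(x\in X,\ \xi,\xi'\in\Xi).\tag{4.1}$$

The *regular grid* with $N=G^d$ points consists of the centres of the $G^d$ congruent subcubes of $\Xi$. Put

$$\Gamma:=\min\big\{(N/\epsilon^2)^{1/(3d+2)},\ 1/\epsilon\big\}.$$

**Theorem 4.1.** *Let $1/N\le\epsilon<1/2$ and $D=\epsilon/2$, and assume (4.1).*

*(a) For arbitrary scenarios in $\Xi$, Algorithm 2.1 with suitable $\mathcal T$ and $\nu$ finds an $\epsilon$-solution in at most $141\lceil4\Gamma\rceil^d$ iterations.*

*(b) On the regular grid, a deterministic method that guarantees error at most $\epsilon$ for all such losses and all moment sets needs at least $\lfloor\frac14\lfloor\Gamma/9\rfloor^d\rfloor$ evaluations of $\Pi_W$, even if it is given $X$ and $f$.*

*Hence, on the regular grid and with constants depending only on $d$, the projection complexity is*

$$\Theta\Big(\min\big\{(N/\epsilon^2)^{d/(3d+2)},\ \epsilon^{-d}\big\}\Big).$$

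The two terms agree at $N=\epsilon^{-3d}$, that is, at mesh width $\epsilon^3$. Further refinement does not change the order of the count.

When the discretization error is of the order of the mesh width, the natural choice is $N=\lceil1/\epsilon\rceil^d$. Table 1 compares the bounds for this choice.

**Table 1.** Exponent of $1/\epsilon$ in the number of projections at mesh width $\epsilon$.

| Bound | General $d$ | $d=1$ | $d=2$ | $d=4$ |
|---|---|---|---|---|
| PDHG guarantee | $(d+2)/2$ | $3/2$ | $2$ | $3$ |
| Theorem 3.1(a) | $(d+2)/3$ | $1$ | $4/3$ | $2$ |
| Theorem 4.1, optimal under (4.1) | $d(d+2)/(3d+2)$ | $3/5$ | $1$ | $12/7$ |

## 5. Randomized methods

The ambiguity set in Proposition 3.1 is built in response to the queries, so that argument says nothing about randomized methods. For these we use a different construction. It borrows decreasing offsets from Nemirovski [16] and the gradual disclosure of random data from Woodworth and Srebro [24]. The queries may be arbitrarily large, and the answers are exact.

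**Theorem 5.1.** *There are absolute constants $c>0$ and $N_0$ with the following property. For every $N\ge N_0$ there are $X$ and $f$, with $|f|\le1$ and $f$ linear in $x$, such that every randomized method that evaluates $\Pi_W$ at most $cN^{1/3}(\ln N)^{-4/3}$ times has, for some moment set, error at least $1/8$ with probability at least $1/2$.*

Thus, for bounded losses and fixed $\epsilon<1/8$, the exponent $1/3$ in Theorem 3.1 is optimal among randomized methods too. When $X$ and $f$ are known, mirror ascent [18] solves the same instances with $O(\epsilon^{-2}\log N)$ *entropic* projections onto $\mathcal P_N$. At fixed accuracy, the two kinds of projection are therefore exponentially far apart.

## 6. Conclusions

We have determined the deterministic projection complexity of lifted DRO problems for $1/N\le\epsilon<1/2$, both for bounded losses and for Lipschitz losses on regular grids. In each case the PDHG step is optimal once it is started from suitable points.

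The lower bounds are worst-case statements over moment sets accessed as black boxes, with no limit on the number of constraints and no Slater condition. They leave room for faster methods on a particular family, such as Wasserstein balls or sets with few moment constraints. The randomized complexity for small $\epsilon$, or under (4.1), is not settled here.

## Appendix. Proofs

Auxiliary notation is local to each subsection. We use three standard facts.

**(F1)** Products of log-concave measures and their images under linear maps are log-concave [19]. In particular, $\rho_0$ is a log-concave density.

**(F2)** Under a log-concave probability density, every closed half-space containing the barycentre has probability at least $1/e$. This is Grünbaum's inequality, see [14, Lemma 5.12].

**(F3)** The mean of $b$ numbers sampled uniformly without replacement from a finite population in $[0,1]$ deviates from the population mean by more than $\alpha$ with probability at most $2e^{-2b\alpha^2}$ [7].

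### A.1. Proof of Proposition 2.1

We give two instances.

For the first, put $u_i:=(-1)^i$, $X:=[-D,D]$, $F(x):=(x/D)u$ and $W:=\{p\}$ with $p_i:=(1+4\epsilon u_i)/N$. Start at $s=0$. From $s=(D\chi,\chi u)$ with $|\chi|\le 1$, the step changes $\chi$ by the minimizer $h$ of

$$D^2h^2+\sum_i(u_ih+\tau p_i)_+^2$$

subject to $|\chi+h|\le1$. The unconstrained minimizer is $h=-4\epsilon\tau/(N+D^2)$, because $|h|\le\tau p_i$ for all $i$. The constraint can only shorten this step, so the new point again has $t=F(x)$. Hence $\chi\ge-1/2$ for the first $N/(8\tau\epsilon)$ iterations. Every convex combination of these iterates has error $4\epsilon(1+\chi)\ge2\epsilon$.

For the second, put $F\equiv4\epsilon e_1$ and $W:=\operatorname{conv}\{e_1,e_2\}$. Start at $t=F$ and $p=e_2$. Then $t$ stays fixed and $p_1$ grows by at most $2\sigma\epsilon$ per iteration. For the first $1/(4\sigma\epsilon)$ iterates and their convex combinations, the duality gap is $4\epsilon(1-p_1)\ge2\epsilon$.

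The product of the two iteration counts is at least $N/(32\epsilon^2)$, so one of them exceeds $\sqrt N/(6\epsilon)$. ∎

### A.2. Proof of Theorem 2.1

*Step 1: properties of a cut.* Write $g_k=(g_k^s,g_k^w)$. By (2.2), $g_k^s-E^Tw_k$ lies in the normal cone of $S$ at $s_k$, and $g_k^w+Es_k$ lies in the normal cone of $W$ at $w_k$. Therefore

$$\ell_k(z)\ge\langle t_k,p\rangle-\langle t,p_k\rangle\qquad\text{for all }z\in S\times W.\tag{A.1}$$

If $a\in[0,\delta]^N$, then $s_k+(0,a)\in S$, so $\langle g_k^s,(0,a)\rangle\le\langle p_k,a\rangle\le\delta$. Thus, for every $z$,

$$\ell_k\big(z+(0,a,0)\big)\ge\ell_k(z)-\delta.\tag{A.2}$$

Let $\Sigma:=\operatorname{diag}(\tau I,\sigma I)$. Since $\sigma\tau\le1$, the eigenvalues of $\Sigma^{1/2}M\Sigma^{1/2}$ lie in $[0,2]$. Hence $M\Sigma M\preceq2M$, which gives

$$\tau\|g_k^s\|^2+\sigma\|g_k^w\|^2\le2r_k.\tag{A.3}$$

*Step 2: the output is correct.* Suppose that the algorithm stops, and let $\bar z:=\sum_j\lambda_jz_j\in S\times W$. For $x\in X$ and $w\in W$, the point $(x,F(x),w)$ lies in both $Z$ and $S\times W$. By (A.1),

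$$\langle\bar t,p\rangle-\langle F(x),\bar p\rangle\le\epsilon.$$

Since $F(\bar x)\le\bar t$ and $p\ge0$, the pair $(\bar x,\bar p)$ is an $\epsilon$-solution.

From now on, suppose that the algorithm has not stopped in iterations $1,\dots,k$. We estimate $I_k:=\int\rho_k$ in two ways.

*Step 3: upper estimate.* Each $\phi_j$ is convex and nonnegative, so each $\rho_j$ is log-concave. Since

$$\ell_j(z)=-r_j-\langle g_j,z-c_j\rangle,$$

we have $\phi_j\ge1$ wherever $\langle g_j,z-c_j\rangle\ge0$. By (F2),

$$I_j\le\big(1-e^{-1}(1-e^{-1})\big)I_{j-1}\le e^{-1/4}I_{j-1}.$$

Hence $I_k\le e^{-k/4}$.

*Step 4: lower estimate.* We use a change of measure familiar from Bayesian online learning [8]. By the minimax theorem, there is $z^*=(x^*,t^*,w^*)\in Z$ with $\ell_j(z^*)>2\delta$ for all $j\le k$. Let $A$ be the set in (2.3) for $t=t^*$. Fix $a\in A$ and choose $\hat t\in t^*+[0,\delta]^N$ with $\|\hat t-a\|\le R$. Put $\hat z:=(x^*,\hat t,w^*)$ and $o:=(0,a,0)$. Then $\ell_j(\hat z)\ge\delta$ by (A.2), and

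$$V(\hat z-o)\le\frac{D^2+R^2}{\tau\delta}+\frac4{\sqrt{\sigma\delta}}=6\kappa.$$

The vector $\zeta$ is symmetric with covariance $(\delta/2)\Sigma$. Using (A.3),

$$\mathbb E\,\phi_j(\hat z+\zeta)\le\frac{\mathbb E\langle g_j,\zeta\rangle_+^2}{(\delta+r_j)^2}\le\frac{\delta r_j}{2(\delta+r_j)^2}\le\frac18.$$

Moreover, $\mathbb E[V(u+\zeta)-V(\zeta)]\le V(u)$ for every $u$. This follows from $\mathbb E\zeta=0$ for the quadratic part and from the triangle inequality for the $\ell_1$ part. With $\Phi:=\sum_{j\le k}\phi_j$, a translation and Jensen's inequality give

$$\mathbb E\,e^{-\Phi(o+\zeta)}=\mathbb E\exp\big(-\Phi(\hat z+\zeta)-V(\hat z-o+\zeta)+V(\zeta)\big)\ge e^{-k/8-6\kappa}.$$

Integrating over $a\in A$ yields $I_k\ge e^{-H-k/8-6\kappa}$. Comparison with Step 3 gives $k\le8H+48\kappa$. ∎

### A.3. Proofs of Proposition 3.1 and Theorem 3.1

**Proof of Proposition 3.1.** Put $\theta:=\min\{1/2,\sqrt b/(24T)\}$ and $\gamma:=\theta/\sqrt b\le1/(24T)$. We may assume that the method makes exactly $T-1$ queries $y_1,\dots,y_{T-1}$. Put $y_T:=0$.

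*Construction.* We choose orthonormal vectors $u_1,\dots,u_T$ supported on $U$, with partial sums $a_m:=u_1+\dots+u_m$ and $a_0:=0$. Suppose that $y_m$ has been received. Since $\|a_{m-1}\|^2=m-1$, at least $3T-m+1>2m$ indices $i\in U$ satisfy $|(a_{m-1})_i|\le1$. Choose a unit vector $u_m$ supported on these indices and orthogonal to the $2m$ vectors

$$\mathbf 1,\ u_1,\dots,u_{m-1},\ y_1,\dots,y_m.$$

By induction, $\|a_m\|_\infty\le2$.

For $m<T$, choose an unused index $j_m$ and a sign $\varsigma_m$ such that

$$v_m:=b^{-1/2}\,\mathbf 1_{B_{j_m}^{\varsigma_m}}$$

maximizes $\langle y_m,v_m\rangle$ among all such choices. For $m=T$, take the remaining index and a sign with $\varsigma_T\bar x_{j_T}\ge0$, where $\bar x$ is the output. Define

$$p_m:=\frac{1-\theta}{3T}\mathbf 1_U+\gamma(a_{m-1}+a_m+v_m).$$

Its entries sum to one. They are nonnegative because $4\gamma\le1/(6T)\le(1-\theta)/(3T)$. Let $W_m:=\operatorname{conv}\{p_1,\dots,p_m\}$. We answer query $m$ with $\Pi_{W_m}(y_m)$, and finally set $W:=W_T$.

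*The answers are correct for $W$.* Let $p:=\Pi_{W_m}(y_m)$ and $l>m$. Then

$$p_l-p_m=\gamma\Big(u_m+2\sum_{m<j<l}u_j+u_l+v_l-v_m\Big).$$

This vector is orthogonal to $p_j$ for $j<m$. It is also orthogonal to $p_m$, because $\|u_m\|^2-\|v_m\|^2=0$. It is therefore orthogonal to $p$. Furthermore,

$$\langle y_m,p_l-p_m\rangle=\gamma\langle y_m,v_l-v_m\rangle\le0.$$

Consequently $\langle y_m-p,p_l-p\rangle\le\langle y_m-p,p_m-p\rangle\le0$. The inequality $\langle y_m-p,p_l-p\rangle\le0$ also holds for $l\le m$, so $p=\Pi_W(y_m)$.

*The error.* We have $\vartheta(x)=\eta\theta\max_m\varsigma_mx_{j_m}$. Its minimum is $-\eta\theta$, whereas $\vartheta(\bar x)\ge0$. ∎

**Proof of Theorem 3.1.** For (a), apply Theorem 2.1 with $\mathcal T=[-1,1]^N$, $\nu$ the point mass at $0$, $H=0$ and $R=\sqrt N$.

For (b), let $T:=\lfloor(N/\epsilon^2)^{1/3}/14\rfloor$, which we may assume is positive. Since $\epsilon\ge1/N$, we have $T\le N/14$. Thus

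$$b:=\Big\lfloor\frac{N-3T}{2T}\Big\rfloor\ge\frac N{4T}.$$

Apply Proposition 3.1 with $\eta=1$. The error exceeds $\epsilon$, because $\epsilon<1/2$ and

$$\frac{\sqrt b}{24T}\ge\frac{\sqrt N}{48\,T^{3/2}}\ge\frac{14^{3/2}}{48}\,\epsilon>\epsilon.$$

At least one projection is needed to produce any element of an unknown $W$, so rounding does not affect the order of the bound. ∎

### A.4. Proof of Theorem 4.1

In both parts we divide $\Xi$ into $J^d$ cubes of side $h:=1/J$.

(a) Let $\mathcal T$ consist of the vectors $(\varphi(\xi_i))_{i\le N}$ with $\varphi:\Xi\to[-1,1]$ 1-Lipschitz for $\|\cdot\|_\infty$. This set is compact and convex. Order the cubes so that consecutive ones share a facet, and assign each scenario to one cube containing it.

Let $\alpha_1$ be uniform on $[-2,2]$, and let the increments $\alpha_{j+1}-\alpha_j$ be uniform on $[-2h,2h]$, all independent. Let $\nu$ be the law of the vector $a$ that equals $\alpha_j$ on the scenarios of cube $j$. It is log-concave by (F1).

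Fix $t\in\mathcal T$, given by $\varphi$, and let $m_j$ be the maximum of $\varphi$ on the closed cube $j$. Consecutive cubes are translates by $h$, so $|m_{j+1}-m_j|\le h$. The box $\prod_j[m_j,m_j+h]$ therefore lies in the support of $(\alpha_j)_j$. Its probability is

$$\frac{h^{J^d}}{4(4h)^{J^d-1}}=h\,4^{-J^d}\ge e^{-2J^d}.$$

On this event, $0\le a_i-t_i\le2h$ for all $i$. Thus (2.3) holds with $H=2J^d$ and $R=2h\sqrt N$. If $J\ge4/\epsilon$, it also holds with $R=0$.

For $J=\lceil(N/\epsilon^2)^{1/(3d+2)}\rceil$, the first choice of $R$ gives

$$\kappa^3=1+\frac{16N}{J^2\epsilon^2}\le17J^{3d}.$$

For $J=\lceil4/\epsilon\rceil$, the second choice gives $\kappa=1$. In either case, Theorem 2.1 bounds the number of iterations by $141J^d$. The smaller of the two values of $J$ is at most $\lceil4\Gamma\rceil$.

(b) Let $J:=\lfloor\Gamma/9\rfloor$ and $T:=\lfloor J^d/4\rfloor$. We may assume $T\ge1$. Since $\epsilon\ge1/N$, we have $\Gamma\le N^{3/(3d+2)}\le G$, so $Gh\ge9$.

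Call the closed concentric cube of side $h/2$ the *core* of a cube. Each core contains at least

$$b:=\lfloor Gh/2\rfloor^d\ge N(4J)^{-d}$$

grid points, and $b\ge4$. Select $2T$ cubes $Q_j^\pm$, and let $B_j^\pm$ index $b$ grid points in the core of $Q_j^\pm$. The cores of the other cubes contain at least $2Tb$ points, from which we select $U$.

For a cube $Q$, let $\varphi_Q(\xi)$ be the smaller of $h/4$ and the $\|\cdot\|_\infty$-distance from $\xi$ to $\mathbb R^d\setminus Q$. For $x\in[-1,1]^T$ put

$$f(x,\xi):=\sum_{j=1}^Tx_j\big(\varphi_{Q_j^+}(\xi)-\varphi_{Q_j^-}(\xi)\big).$$

This function is 1-Lipschitz on each closed cube, and hence on $\Xi$. It satisfies (4.1) and the hypotheses of Proposition 3.1 with $\eta=h/4$.

The resulting error exceeds $\epsilon$. Indeed, $\eta/2=1/(8J)\ge9\epsilon/8$, and

$$\frac{\eta\sqrt b}{24T}\ge\frac{\sqrt N}{24\cdot2^d\,J^{(3d+2)/2}}\ge\frac{3^{3d+2}}{24\cdot2^d}\,\epsilon>\epsilon.$$

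Rounding is handled as in Theorem 3.1. ∎

### A.5. Proof of Theorem 5.1

For a large integer $T$, put

$$\alpha:=\frac1{16T},\qquad b:=\lceil1000\,T^2\ln T\rceil,\qquad n:=2Tb,\qquad L:=\lceil\log_2T\rceil+6.$$

Choose $T$ maximal subject to $2n\le N$, so that $T$ is of order $(N/\ln N)^{1/3}$. Fix disjoint sets $U$ and $V$ of $n$ scenarios each.

*The random ambiguity set.* For $l=1,\dots,T$, independently draw a uniform index $i_l\in U$ and a uniform $b$-element subset $B_l\subset V$. Let $\mu$ and $\mu_l$ be the uniform distributions on $V$ and $B_l$. Write

$$K(\rho,r):=\{v\in\Delta_V:\tfrac12\|v-\rho\|_1\le r\}.$$

With $r_l:=2\alpha(T-l)$, define

$$A_l:=\frac1T\sum_{j\le l}e_{i_j}+\Big(1-\frac lT\Big)\Delta_U,\qquad K_l:=K(\mu_l,r_l+\alpha),\qquad K_l':=K(\mu,r_l).$$

Let $C_m$ be the union of the Minkowski combinations

$$\sum_{l\le m}\big[\lambda_l(A_l\times K_l)+\lambda_l'(A_l\times K_l')\big]\tag{A.4}$$

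over nonnegative weights that sum to one and satisfy $\lambda_l'\le\alpha$. The set (A.4) depends affinely on the weights, so $C_1\subset\dots\subset C_T$ are polytopes. The set $C_m$ depends only on the first $m$ draws.

We take $W:=\frac12C_T$, with zero probability on the remaining scenarios. Projecting onto $W$ is equivalent to projecting onto $C_T$.

For $g\in\mathbb R^V$ with smallest entry $\gamma$,

$$\min_{v\in K(\rho,r)}\langle g,v\rangle=\gamma+\int_\gamma^\infty\big(\rho\{g>s\}-r\big)_+\,ds.\tag{A.5}$$

Indeed, every $v\in K(\rho,r)$ has $v\{g>s\}\ge(\rho\{g>s\}-r)_+$. Equality holds for all $s\ge\gamma$ if mass $r$ is moved from the largest entries of $g$ to a smallest one.

Call $\mu_l$ *typical* for $h\in\mathbb R^V$ if $|\mu_l\{h>s\}-\mu\{h>s\}|\le\alpha$ for all real $s$. The next lemma is deterministic. It gives conditions under which a query discloses only $L$ new draws.

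**Lemma A.1.** *Let $k\ge0$ and $m:=k+L\le T$. Let $y=(y^U,y^V)$, $(u,v):=\Pi_{C_m}(y)$ and $g:=v-y^V$. Assume:*

*(i) $|B_j\cap B_l|\le b/T$ whenever $j\ne l$;*

*(ii) for $k<l\le m$, $\mu_l$ is typical for $-y^V$, and $i_l$ does not index one of the $32T^2$ largest entries of $y^U$, with ties broken by index;*

*(iii) for $l>m$, $\mu_l$ is typical for $g$.*

*Then $\Pi_{C_T}(y)=(u,v)$.*

**Proof.** Put $g^U:=u-y^U$. The point $(u,v)$ minimizes the linear form $(g^U,g)$ over $C_m$. We must show that it also does so over $C_T$. Let

$$a_l:=\min_{A_l}\langle g^U,\cdot\rangle,\qquad c_l:=\min_{K_l}\langle g,\cdot\rangle,\qquad c_l':=\min_{K_l'}\langle g,\cdot\rangle,\qquad\beta:=\min_{l\le m}(a_l+c_l).$$

With $\theta:=\min_i g_i^U$, we have

$$a_{l+1}-a_l=(g^U_{i_{l+1}}-\theta)/T\ge0.\tag{A.6}$$

Since $\alpha T<1$, minimizing over the weights in (A.4) shows that the minimum over $C_m$ is

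$$\beta-\alpha\sum_{l\le m}(\beta-a_l-c_l')_+.\tag{A.7}$$

For $l>m$ we have $r_l+2\alpha\le r_m$. Hence $c_l\ge c_m'$ and $c_l'\ge c_m'$, by (iii) and (A.5). If $a_m+c_m'\ge\beta$, then replacing $m$ by $T$ changes neither $\beta$ nor (A.7), and the lemma follows.

Suppose instead that $a_m+c_m'<\beta$. Fix a representation of $(u,v)$ as in (A.4). Each component with positive weight minimizes the linear form over its own set, and attaining (A.7) forces $\lambda_m'=\alpha$. Thus

$$\Lambda_l:=\sum_{j=l}^m(\lambda_j+\lambda_j')\ge\alpha\qquad(l\le m).$$

Fix $l$ with $k<l<m$. From $a_l+c_l\ge\beta>a_m+c_m'$ and (A.6), we get

$$a_{l+1}-a_l<c_l-c_m'.\tag{A.8}$$

*The left side of (A.8).* For every $i\in U$, we have $u_i\ge(y_i^U+\theta)_+$. Since $u\in\Delta_U$, at most $2T/\alpha=32T^2$ indices satisfy $y_i^U+\theta>\alpha/(2T)$. By (ii), $i_{l+1}$ is not one of them. Also $u_{i_{l+1}}\ge\Lambda_{l+1}/T$. Hence (A.6) gives

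$$a_{l+1}-a_l\ge\frac1T\Big(\frac{\Lambda_{l+1}}T-\frac\alpha{2T}\Big)\ge\frac{\Lambda_{l+1}}{2T^2}.\tag{A.9}$$

*The right side of (A.8).* Put

$$\gamma:=\min_ig_i,\qquad h_i:=\max\{-y_i^V,\gamma\},\qquad\bar v:=\sum_{j\le m}(\lambda_j\mu_j+\lambda_j'\mu).$$

We claim that $h\le g\le h+\bar v$. The first inequality follows from $v\ge0$, and the second is clear where $g_i=\gamma$. If $g_i>\gamma$, any minimizer of $\langle g,\cdot\rangle$ over a ball $K(\rho,r)$ has $i$th entry at most $\rho_i$. Otherwise its excess could be moved to a smallest entry of $g$ without leaving the ball. Thus $v_i\le\bar v_i$, which proves the claim.

For $s\ge\gamma$, we have $\{h>s\}=\{-y^V>s\}$. By (ii), $r_l\ge r_m$ and $h\le g$,

$$\big(\mu_l\{g>s\}-r_l-\alpha\big)_+\le\mu_l\{h\le s<g\}+\big(\mu\{g>s\}-r_m\big)_+.$$

Integrate this inequality and use (A.5). By (i), $\langle\mu_l,\mu_j\rangle\le1/(Tb)$ for $j\ne l$, and $\langle\mu_l,\mu\rangle=1/n\le1/(Tb)$. Therefore

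$$c_l-c_m'\le\langle\mu_l,g-h\rangle\le\langle\mu_l,\bar v\rangle\le\frac{\lambda_l+1/T}{b}\le\frac{\lambda_l+16\Lambda_{l+1}}b.\tag{A.10}$$

Since $b\ge34T^2$, inequalities (A.8)–(A.10) give $\lambda_l\ge\Lambda_{l+1}$, and hence $\Lambda_l\ge2\Lambda_{l+1}$. This holds for all $k<l<m$. It follows that $1\ge\Lambda_{k+1}\ge2^{L-1}\alpha\ge2$, a contradiction. ∎

*The decision problem.* Take $X:=\{x\in[0,1]^V:\langle\mu,x\rangle=1/2\}$. Let $f(x,\xi_i):=x_i$ for $i\in V$, and let $f$ vanish on the other scenarios.

The union of the sets $B_l$ has at most $n/2$ elements, so some $x^*\in X$ vanishes on it. Each $K_l$ has radius at most $1/8$, and $\sum_l\lambda_l'\le1/16$. Hence

$$\vartheta(x^*)\le\frac12\Big(\frac18+\frac1{16}\Big)=\frac3{32}.\tag{A.11}$$

*The run of a method.* First fix a deterministic method making $Q:=\lfloor(T-1)/L\rfloor$ queries. Consider the auxiliary run in which query $q$ is answered by projection onto $C_{qL}$. In this run, query $q$ depends only on the first $(q-1)L$ draws. Its answer depends only on the first $qL$ draws, and the output $\bar x$ is independent of $B_T$.

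We bound the probability that one of the hypotheses of Lemma A.1, with $k=(q-1)L$, fails for some query, or that $\langle\mu_T,\bar x\rangle<1/2-\alpha$.

For a vector in $[0,1]^V$ independent of $B_l$, its means under $\mu_l$ and $\mu$ differ by more than $\alpha$ with probability at most $2T^{-7}$, by (F3). We apply this to $\bar x$, to the indicators of the level sets in (ii) and (iii), and to the vectors $\mathbf 1_{B_j}$. The last choice gives (i), because $\mu(B_j)+\alpha\le1/T$. A vector has at most $n$ nontrivial level sets, so there are at most $2T^2n$ applications.

Each $i_l$ is tested in (ii) against at most one query, of which it is independent. The total failure probability is therefore at most

$$4nT^{-5}+\frac{32T^3}{n}=\frac{8b}{T^4}+\frac{16T^2}{b},$$

which is less than $1/2$ for large $T$.

Outside the failure event, Lemma A.1 shows inductively that the auxiliary run is the true run. Moreover,

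$$\vartheta(\bar x)\ge\tfrac12\langle\mu_T,\bar x\rangle\ge\tfrac7{32}.$$

By (A.11), the error is at least $1/8$.

For a randomized method, apply this argument to each value of its random seed and average over the finitely many instances. Some instance then has error at least $1/8$ with probability at least $1/2$. Finally, $Q$ is of order $N^{1/3}(\ln N)^{-4/3}$. ∎
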